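\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{question}[theorem]{Question}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\ST}{\mathsf{SelfTeach}}
\newcommand{\Code}{\mathsf{Code}}
\newcommand{\Rec}{\mathsf{Rec}}
\newcommand{\Test}{\mathsf{Test}}
\newcommand{\Cross}{\mathsf{Cross}}
\newcommand{\Enc}{\mathsf{Enc}}
\newcommand{\Dec}{\mathsf{Dec}}
\newcommand{\Trace}{\mathsf{Trace}}
\newcommand{\Inv}{\mathsf{Inv}}
\newcommand{\sk}{\mathsf{sk}}
\newcommand{\msk}{\mathsf{msk}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\negl}{\mathrm{negl}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
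\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{An Online-Learnable Class That Is Complete\\ for Private Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bun, Cohen, and Desai (ALT 2024) gave a concept class that has an efficient online learner but no efficient differentially private PAC learner. They assumed functional encryption for all circuits, a circuit lower bound for exponential time, and perfectly sound non-interactive zero knowledge. We ask which assumptions such a separation needs.

We define a single class, using no cryptography, that is online learnable in polynomial time with a polynomial mistake bound. Assuming only one-way functions, this class is complete for private learning. An efficient private learner for it yields a polynomial-size private learner for every efficiently learnable problem over samplable distributions. Hence, over such distributions, private learning is separated from online learning if and only if it is separated from PAC learning. We also obtain the separation from order-revealing encryption alone, or from traitor tracing alone, for $\eps=O(\log d)$ and $\delta=d^{\Omega(1)}/n$. The main tool is a binary code of exponential length that can be efficiently list-decoded from any set of positions of a fixed polynomial size.
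\end{abstract}

\tableofcontents

\section{Introduction}

A learning algorithm is differentially private~\cite{DMNS06} if no single training example has much influence on the distribution of its output. Kasiviswanathan et al.~\cite{KLNRS11} added this requirement to Valiant's PAC model~\cite{Val84}. They showed that a finite class $\cF$ can be learned privately from $O(\log|\cF|)$ examples, and asked whether privacy can always be had in polynomial time when learning can.

On the statistical side, private learning is closely tied to mistake-bounded online learning~\cite{Lit87}. A binary class is learnable in one model exactly when it is learnable in the other~\cite{ABLMM22}. Moreover, its private sample complexity is at most polynomial in its optimal mistake bound~\cite{GGKM21,MY26}. (The equivalence fails for partial and multiclass concepts~\cite{MSY26}. All our classes are total and binary.)

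On the computational side, the models come apart. Bun and Zhandry~\cite{BZ16} separated efficient PAC learning from efficient private learning using \emph{strongly correct} order-revealing encryption (ORE). Bun~\cite{Bun20} showed from one-way functions that an efficient private learner need not give an efficient online learner. The remaining direction is the subject of the work closest to ours. Here $n$ denotes the number of samples.

\begin{theorem}[Bun, Cohen, and Desai~\cite{BCD24}]\label{thm:bcd}
Assume (i) functional encryption for polynomial-size circuits, (ii) a function computable in time $2^{O(k)}$ on $k$-bit inputs that needs nondeterministic circuits of size $2^{\Omega(k)}$, and (iii) perfectly sound non-interactive zero-knowledge proofs (NIZKs) for $\mathsf{NP}$. Then some efficiently online learnable class has no efficient $(1,1/4n)$-differentially private PAC learner.
\end{theorem}

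Efficient online learners give efficient PAC learners, but the converse fails if one-way functions exist~\cite{Blu94}. So Theorem~\ref{thm:bcd} looks strictly stronger than the separation of~\cite{BZ16}. Its proof also uses more: the class of~\cite{BZ16} is hard to learn online, and~\cite{BCD24} replace ORE by encryption with a specially designed three-input leakage function. They ask whether such encryption can be built from weaker assumptions. We ask the same about the separation itself.

\begin{question}
What must one assume in order to separate efficient online learning from efficient private PAC learning?
\end{question}

One must at least assume a gap between PAC learning and private learning. Our main result is that any such gap suffices, provided it occurs on distributions samplable by polynomial-size circuits. The hard distributions of~\cite{BZ16,BCD24} are of this kind. For learning under samplable distributions in general, see~\cite{BFKL93,BKLST25}.

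\begin{theorem}[Informal]\label{thm:informal}
There is a class $\ST$, with size parameter $d$, that is unconditionally online learnable in polynomial time with a polynomial mistake bound, and for which the following hold.
\begin{enumerate}
\item Assume one-way functions. If any problem over samplable distributions is efficiently learnable but not efficiently privately learnable, then $\ST$ is not efficiently privately learnable, even over samplable distributions.
\item Assume ORE, or assume traitor tracing. Then for some constant $\kappa>0$, $\ST$ has no efficient $(O(\log d),\,d^{\kappa}/n)$-differentially private PAC learner.
\end{enumerate}
\end{theorem}

The formal statement is Theorem~\ref{thm:main} in Section~\ref{sec:crypto}. In the first item, the assumed gap is necessary for the conclusion. One-way functions are necessary as well whenever hard instances can be efficiently generated (Proposition~\ref{prop:owf}). In this sense the assumptions are minimal.

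The second item needs only ordinary ORE, which may err with negligible probability and may behave arbitrarily on malformed ciphertexts. Assumption (i) implies such a scheme. Thus assumptions (ii) and (iii) can be deleted from Theorem~\ref{thm:bcd}, assumption (i) can be weakened, and strong correctness can be deleted from the separation of~\cite{BZ16}. The lower bound also extends from $\delta=1/4n$ to $\delta=d^\kappa/n$. This is optimal up to the value of $\kappa$, since running a non-private learner on a random $\poly(d)$ of the $n$ examples is $(0,\poly(d)/n)$-differentially private.

We treat private learners and adversaries as polynomial-size circuits, and the first item uses this non-uniformity. We do not obtain a separation from one-way functions alone.

\subsection{Techniques}

Suppose every example carries a circuit, its \emph{key}, that correctly labels all the other examples. Then an online learner needs only one example. Two things stand between this idea and a separation.

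\paragraph{Malformed examples.}
The online adversary is computationally unbounded. It can present examples whose keys are wrong, or on which correct keys disagree. In~\cite{BZ16,BCD24}, perfectly sound NIZKs let the learner recognize malformed examples. Our learner never recognizes them. Instead, we make them informative: the label of a malformed example $z$ is the $z$-th bit of an encoding of the target concept. If a well-formed key makes $M$ mistakes, then these reveal $M$ bits of the encoding. If $M$ keys in a row are malformed, then their own labels reveal $M$ bits. A private learner gains nothing from this, because its examples will all be well-formed.

Encoding a secret in the labels is an idea of Decatur, Goldreich, and Ron~\cite{DGR99}. Our difficulty is that the adversary chooses which $M=\poly(d)$ of exponentially many positions we see. Binary codes that are list-decodable from so many erasures are closely related to dispersers~\cite{Gur03,BDT20}, and we need a decoder running in time $\poly(d)$. Each bit of our code is the sign of the inner product of a pseudorandom vector with a codeword of an ordinary list-decodable code. If the revealed inner products are typically large, then the signed average of the vectors correlates with the codeword, as in one-bit compressed sensing~\cite{PV13}. If the adversary keeps them small, then this distorts the second moments of the vectors, and a row of the distortion correlates with the codeword.

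\paragraph{Examples that label themselves.}
A hypothesis sees the key inside the test example, so that key must be useless on its own example. We take $2\lambda$ instances of a problem that is hard to learn privately, indexed by pairs $(j,a)\in[\lambda]\times\{0,1\}$. An example with identity $u\in\{0,1\}^\lambda$ hides its label under each instance $(j,u_j)$ and carries a hypothesis for each instance $(j,1-u_j)$. Any two examples with different identities can then label each other. Assigning keys by the bits of an identity is familiar from broadcast encryption~\cite{FN93}.

A hybrid argument turns a private learner for these examples into a weak private learner for one of the instances. We cannot amplify it by boosting, since the samplers of the boosted distributions would grow in every round. We use an XOR across independent instances, analyzed as in the minimax proof of the hard-core lemma~\cite{Imp95}. This loses nothing in the privacy parameters.

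\section{Preliminaries}

Labels are $\pm1$. The size of a circuit is the length of its description. Descriptions are self-delimiting, and a circuit applied to a string of the wrong length truncates it or pads it with zeros. So we may freely pad both circuits and inputs with zeros. Unless stated otherwise, an invalid description denotes the constant $+1$.

Except for online learners, \emph{efficient} means computable by a family of randomized polynomial-size circuits. Hypotheses are circuits. Cryptographic primitives are secure against efficient adversaries. One-way functions imply pseudorandom functions with any polynomial input and output lengths~\cite{HILL99,GGM86}.

\subsection{PAC Learning and Samplable Problems}

For a distribution $D$ on labeled examples, the \emph{error} of $h$ is $\Pr_{(x,y)\sim D}[h(x)\ne y]$ and its \emph{advantage} is $\E[y\,h(x)]$. A learner is \emph{$(\alpha,\beta)$-accurate} on $D$ if, given independent samples from $D$, it outputs a hypothesis of error at most $\alpha$ with probability at least $1-\beta$.

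A concept class is a sequence $\cF=(\cF_d)$ of sets of Boolean functions whose inputs and descriptions have length $\poly(d)$. A PAC learner must be accurate on the distribution of $(x,f(x))$ for every $f\in\cF_d$ and every distribution of $x$. We require accuracy only for all sufficiently large size parameters.

\begin{definition}
A \emph{samplable problem} is a sequence $\cD=(\cD_\lambda)$ of sets of distributions on labeled examples such that, for some polynomial $p$, each $D\in\cD_\lambda$ is sampled by a circuit of size at most $p(\lambda)$. It is \emph{learnable} if an efficient learner has expected error at most $1/100$ on every $D\in\cD_\lambda$.
\end{definition}

The learner is given only samples, and not the sampler. For a class $\cF$ and a polynomial $p$, let $\cF[p]$ be the samplable problem of all distributions labeled by a concept in $\cF_d$ that have samplers of size at most $p(d)$. A PAC learner for $\cF$ is a learner for every $\cF[p]$.

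\subsection{Differential Privacy}

\begin{definition}[\cite{DMNS06,DKMMN06}]
An algorithm $A$ is \emph{$(\eps,\delta)$-differentially private} if $\Pr[A(S)\in T]\le e^\eps\Pr[A(S')\in T]+\delta$ for all sets $T$ and all datasets $S,S'$ that differ in one entry.
\end{definition}

A samplable problem is \emph{privately learnable} if it has an efficient $(1/4,1/4)$-accurate learner that is $(1,\delta)$-differentially private for a negligible $\delta$. A class $\cF$ is \emph{privately learnable over samplable distributions} if every $\cF[p]$ is privately learnable.

We use the standard facts that $(\eps,\delta)$-differential privacy is preserved by post-processing and by random choices that are independent of the data. It is also preserved when each entry of the dataset is computed from its own block of input entries, and when several private algorithms are run on disjoint parts of the input.

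\subsection{Online Learning}

In the mistake-bound model~\cite{Lit87}, an unbounded adversary fixes $f\in\cF_d$ and presents examples one at a time. The learner predicts each label and is then told the truth. The class is \emph{efficiently online learnable} if some learner makes at most $\poly(d)$ mistakes on every sequence and spends time $\poly(d)$ per example. Such a class is also efficiently PAC learnable~\cite{Lit89}.

\section{The Concept Class}

\subsection{Points that Teach Each Other}

Let $d\ge4$ and $r=d^2$. A \emph{point} is a tuple
\[
z=(\tau,i,K,x)\in[d]\times\{0,1\}^d\times\{0,1\}^d\times\{0,1\}^d,
\]
which we encode in $r$ bits. We call $\tau$ its \emph{tag}, $i$ its \emph{serial number}, $K$ its \emph{key}, and $x$ its \emph{body}. The key is read as a circuit with output $\pm1$.

Each string $s\in\{0,1\}^r$ describes a circuit $P_s$ from points to $\{+1,-1,*\}$. Here an invalid description denotes the constant $*$. A point $z$ is \emph{authentic} for $s$ if $P_s(z)\ne *$.

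\begin{definition}
The string $s$ is \emph{coherent} if $K(x')=P_s(z')$ for all distinct authentic points $z=(\tau,i,K,x)$ and $z'=(\tau,i',K',x')$ with the same tag.
\end{definition}

\subsection{Labeling the Remaining Points}

\begin{definition}\label{def:code}
A \emph{recovery code} consists of a polynomially bounded $M=M(r)$ and deterministic polynomial-time algorithms $\Code$ and $\Rec$ that use a seed $\rho$ of length $\poly(r)$. For $s,z\in\{0,1\}^r$ we have $\Code(\rho,s,z)\in\{\pm1\}$, and $\Rec$ outputs a list of $r$-bit strings. A seed is \emph{good} if, for every $s$ and all distinct $z_1,\dots,z_M$,
\[
s\in\Rec\Big(\rho,\big(z_k,\Code(\rho,s,z_k)\big)_{k=1}^M\Big).
\]
We require a uniformly random seed to be good with probability at least $1-2^{-r}$.
\end{definition}

Section~\ref{sec:code} constructs a recovery code unconditionally, and we fix that code throughout. An example is a pair $(\rho',z)$. Placing the seed in the example follows the treatment of public parameters in~\cite{BZ16}. For any $\rho$ and $s$, define
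\[
f_{\rho,s}(\rho',z)=
\begin{cases}
-1&\text{if }\rho'\ne\rho,\\
P_s(z)&\text{if }\rho'=\rho\text{ and }P_s(z)\neq *,\\
\Code(\rho,s,z)&\text{if }\rho'=\rho\text{ and }P_s(z)=*.
\end{cases}
\]
This is a total function, computable in polynomial time from $(\rho,s)$.

\begin{definition}
$\ST_d=\{f_{\rho,s}:\rho\text{ is good and }s\text{ is coherent}\}$.
\end{definition}

\section{Efficient Online Learner}

The learner predicts $-1$ until its first mistake. That example is positive, so it contains the true seed $\rho$. From then on, the learner predicts $-1$ on examples with any other seed. It splits the remaining examples by tag, and runs a separate copy of the procedure below for each tag.

Each copy \emph{records} some points with their labels. When a recorded point appears again, the copy answers from memory and does not advance.

\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
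\textbf{Online learner for one tag.}
\begin{enumerate}
\item For $a=1,\dots,M$:
\begin{enumerate}
\item Predict arbitrarily on the next point $z_a$, and record it. Let $K_a$ be its key.
\item Predict $K_a(x)$ on each point with body $x$, until $M$ mistakes occur. Record each mistaken point as it occurs, and let $T_a$ be the set of these $M$ labeled points.
\item Run $\Test(T_a)$.
\end{enumerate}
\item Run $\Test$ on the labeled points $z_1,\dots,z_M$.
\end{enumerate}
\textbf{Subroutine $\Test(T)$.} For each $s'$ in $\Rec(\rho,T)$ in turn, predict with $f_{\rho,s'}$ until it makes a mistake. Return when the list is exhausted.
\end{minipage}}
\end{center}

\subsection{Analysis}

Let $\Lambda=\poly(d)$ bound the length of the lists output by $\Rec$.

\begin{theorem}\label{thm:online}
The learner above is deterministic, takes time $\poly(d)$ per example, and makes at most $1+d(M+1)(M+\Lambda)$ mistakes on $\ST_d$.
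\end{theorem}

\begin{proof}
Let $f_{\rho,s}$ be the target and fix a tag. Each call to $\Test$ receives $M$ distinct points. If none of them is authentic, then their labels are values of $\Code(\rho,s,\cdot)$. Since $\rho$ is good, $s$ is on the list, and that call never returns.

We claim that the procedure never runs to its end. Suppose it does. If some $z_a$ is authentic, then by coherence $K_a$ is correct on every other authentic point with this tag. So $T_a$ contains no authentic point, and $\Test(T_a)$ could not have returned. If no $z_a$ is authentic, then the call in Step 2 could not have returned. Both cases are contradictions.

Thus the procedure makes a prediction on every example. Each iteration of Step 1 makes at most $1+M+\Lambda$ mistakes, and Step 2 makes at most $\Lambda$. The total for one tag is $(M+1)(M+\Lambda)$. The learner stores only polynomially many points and candidates, which gives the time bound.
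\end{proof}

\section{Hardness of Privately Learning \texorpdfstring{$\ST$}{SelfTeach}}

Let $p_0(d)$ be a fixed polynomial that is at least $(|\rho|+d)^2$. Our lower bounds apply already to the samplable problem $\ST[p_0]$. The first is completeness.

\begin{theorem}\label{thm:complete}
Assume one-way functions. For every learnable samplable problem $\cD$ there is an integer $c\ge1$ such that the following holds. If $\ST[p_0]$ has an efficient $(1/4,1/4)$-accurate $(\eps(d),\delta(d))$-differentially private learner, then $\cD$ has an efficient $(1/4,1/4)$-accurate $(\eps(\lambda^c),\delta(\lambda^c))$-differentially private learner.
\end{theorem}

The second lower bound handles much larger $\delta$ under a quantitative hypothesis. Both proofs use the following notion.

\begin{definition}
A \emph{source} is a circuit $I$ that samples a \emph{record} $(K,x,y)$ consisting of a key, a body, and a label. Its \emph{error} is $\Pr[K(x')\ne y']$, where $(K,x,y)$ and $(K',x',y')$ are independent records.
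\end{definition}

\begin{definition}\label{def:traceable}
We say that \emph{traceable sources exist} if there is a polynomial $p$ with the following property. For every polynomially bounded $m=m(\lambda)\ge0$ there are efficiently samplable distributions $\mu_\lambda$ over sources of size at most $p(\lambda)$ such that:
\begin{enumerate}
\item The expected error of $I\sim\mu_\lambda$ is negligible.
\item Let $A$ be efficient and $(\eps,\delta)$-differentially private with $\eps=O(\log\lambda)$. Draw $I\sim\mu_\lambda$, let $g$ be the output of $A$ on $m$ records of $I$, and let $(K,x,y)$ be a fresh record. Then $\E[y\,g(x)]\le m\delta+\lambda^{-2}$ for all large $\lambda$.
\end{enumerate}
\end{definition}

\begin{theorem}\label{thm:largedelta}
Assume that one-way functions and traceable sources exist. Then for some $\kappa>0$, $\ST[p_0]$ has no efficient $(1/4,1/4)$-accurate learner that uses $n$ samples and is $(O(\log d),d^\kappa/n)$-differentially private.
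\end{theorem}

The proofs share two steps. We first show that a private learner for $\ST$ can predict the label of a record from its key and body, for any source of negligible error. We then remove the key from the input of the predictor.

\subsection{Placing Sources Inside the Class}

Given sources $Z_1,\dots,Z_B$, a \emph{tagged record} $(\tau,K,x,y)$ consists of a uniform $\tau\in[B]$ and a record of $Z_\tau$.

\begin{lemma}\label{lem:embed}
Assume one-way functions. For every polynomial $p$ there is an integer $c\geq1$ such that the following holds with $d=\lambda^c$. Let $L$ be an efficient $(1/4,1/4)$-accurate $(\eps,\delta)$-differentially private learner for $\ST[p_0]$ using $n$ samples, where $n,\eps,\delta$ are evaluated at $d$. Then there is an efficient $(\eps,\delta)$-differentially private algorithm $L'$ with the following guarantee.

Let $\nu$ be negligible and $\lambda$ sufficiently large. Let $B\le p(\lambda)$ be a power of two, and let $Z_1,\dots,Z_B$ be any sources of size at most $p(\lambda)$ and error at most $\nu(\lambda)$. If $h$ is the output of $L'$ on $n$ tagged records and $(\tau,K,x,y)$ is a fresh one, then
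\[
\E[y\,h(\tau,K,x)]\ge 1/10 .
\]
\end{lemma}

\begin{proof}
Fix a pseudorandom function family with $2\lambda$-bit inputs and $p(\lambda)$-bit outputs. For a function $F$ with these lengths and a power of two $N<2^\lambda$, define a table
\[
(K_{\tau,i},x_{\tau,i},y_{\tau,i})=Z_\tau(F(\tau,i)),\qquad \tau\in[B],\quad 0\le i<N,
\]
where $F(\tau,i)$ supplies the coins of $Z_\tau$. Let $P^F$ map each point $(\tau,i,K_{\tau,i},x_{\tau,i})$ to $y_{\tau,i}$, and all other points to $*$.

When $F$ belongs to the family, a circuit can compute $P^F$ by regenerating one table entry and comparing it with the input. Its size is $\tilde O(d+\poly(\lambda))$, with a polynomial that does not depend on $N$. Likewise, a uniform table entry with a seed $\rho$ attached has a sampler of size $\tilde O(|\rho|+d+\poly(\lambda))$. Choose $c$ so that, for large $\lambda$, we have $d\ge p(\lambda)$ and these two sizes are at most $d^2$ and $p_0(d)$. This choice does not depend on $L$.

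Now let $N$ be the least power of two that is at least $\lambda(n+1)^2$. The algorithm $L'$ draws a uniform seed $\rho$ and independent uniform serial numbers $i_0,\dots,i_n<N$. It attaches $\rho$ and $i_k$ to its $k$-th input, and runs $L$ to obtain $h_0$. It outputs $h(\tau,K,x)=h_0(\rho,(\tau,i_0,K,x))$. This is $(\eps,\delta)$-differentially private.

For accuracy, consider the following efficient experiment with oracle $F$. Draw $\rho$ and $n+1$ independent uniform table entries. Run $L$ on $n$ of them, and output the product of its prediction and the label on the remaining one.

Suppose first that $F$ is truly random. Unless two serial numbers collide, which has probability at most $1/\lambda$, the entries are independent tagged records. So the expected output is within $2/\lambda$ of $\E[y\,h(\tau,K,x)]$. Moreover, except with probability $BN^2\nu$, we have $K_{\tau,i}(x_{\tau,i'})=y_{\tau,i'}$ for all $\tau$ and all $i\ne i'$.

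This last condition can be tested efficiently, so it also holds with overwhelming probability when $F$ is pseudorandom. When it holds, the description $s$ of $P^F$ is coherent. If in addition $\rho$ is good, then the experiment runs $L$ on a distribution in $\ST[p_0]$, and its expected output is at least $\frac34\cdot\frac12-\frac14=\frac18$. By pseudorandomness,
\[
\E[y\,h(\tau,K,x)]\ge 1/8-2/\lambda-\negl(\lambda).
\]
The negligible term is uniform over $B$ and the sources, because the distinguishers can take the worst choice as advice.
\end{proof}

\subsection{Making a Key Useless on Its Own Body}

A \emph{position} is a triple $\pi=(j,a,k)\in[\lambda]\times\{0,1\}\times[t]$. Given an array $\mathbf I=(I_\pi)$ of sources, the source $\Cross(\mathbf I)$ works as follows.
\begin{enumerate}
\item Draw uniform $u\in\{0,1\}^\lambda$ and $b\in\{\pm1\}$. Draw one record $(K_\pi,x_\pi,y_\pi)$ from each $I_\pi$, independently.
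\item For $j\in[\lambda]$, define the \emph{mask} $\chi_j=b\prod_{k=1}^t y_{j,u_j,k}$.
\item The label is $b$. The body consists of $u$, the masks, and the bodies $x_{j,u_j,k}$ for all $j,k$.
\item The key contains $u$ and the keys $K_{j,1-u_j,k}$ for all $j,k$. Given a body with components $u'$, $\chi'_j$ and $x'_{j,u'_j,k}$, it finds the first $j$ with $u'_j\ne u_j$ and outputs
\[
\chi'_j\prod_{k=1}^t K_{j,u'_j,k}(x'_{j,u'_j,k}).
\]
If $u'=u$, it outputs $+1$.
\end{enumerate}
The size of $\Cross(\mathbf I)$ is polynomial in $\lambda$, $t$ and the sizes of the $I_\pi$.

Draw a record as above, along with independent uniform signs $\psi_1,\dots,\psi_\lambda$. For $0\le j\le\lambda$, let $T_j$ be the key and body of this record with the masks $\chi_1,\dots,\chi_j$ replaced by $\psi_1,\dots,\psi_j$.

\begin{lemma}\label{lem:cross}
\begin{enumerate}
\item If each $I_\pi$ has error at most $\nu$, then $\Cross(\mathbf I)$ has error at most $2^{-\lambda}+t\nu$.
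\item If $\pi=(j,u_j,k)$, then $T_j$ depends on the record at $\pi$ only through $x_\pi$.
\item For every $\pm1$-valued function $h$ and a uniform $j\in[\lambda]$,
\[
\E\Big[h(T_j)\,\psi_j\prod_{k=1}^t y_{j,u_j,k}\Big]=\frac1\lambda\,\E[b\,h(T_0)].
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Two independent identities coincide with probability $2^{-\lambda}$. Otherwise, the key is correct whenever the $t$ component keys that it uses are correct. Which ones it uses depends only on the identities. This proves the first claim.

For the second, $K_\pi$ is not included in the key, and $y_\pi$ enters only the mask $\chi_j$, which has been replaced.

For the third, fix $j$ and write $Y_j=\prod_k y_{j,u_j,k}$. Setting $\psi_j=bY_j$ turns $T_j$ into $T_{j-1}$. Since $\psi_j$ is uniform and independent of everything else,
\[
\E[b\,h(T_{j-1})]=\E[b\,h(T_j)(1+\psi_jbY_j)]=\E[b\,h(T_j)]+\E[h(T_j)\psi_jY_j].
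\]
Sum over $j$, and note that $\E[b\,h(T_\lambda)]=0$ because $T_\lambda$ is independent of $b$.
\end{proof}

\subsection{Completeness}

\begin{proof}[Proof of Theorem~\ref{thm:complete}]
Let $\alpha=1/100$, and let $A$ be an efficient learner for $\cD$ with expected error at most $\alpha$. Throughout, $\lambda$ is sufficiently large.

\medskip\noindent\emph{Step 1: from distributions to sources.}
For $D\in\cD_\lambda$, a \emph{fresh hypothesis} is the output of $A$ on a new sample from $D$. Define a source $I_D$ as follows. Its key is the majority vote of $\lambda$ fresh hypotheses, extended to output $+1$ on a special body $\bot$. For its body and label, it draws $(x,y)\sim D$ and $\lambda$ further fresh hypotheses. If more than a third of these err on $(x,y)$, it replaces $(x,y)$ by $(\bot,+1)$.

Let $e(x,y)$ be the probability that a fresh hypothesis errs on $(x,y)$. Its expectation is at most $\alpha$, so by Markov's inequality the replacement occurs with probability at most $3\alpha$. By Hoeffding's inequality, a pair with $e(x,y)\ge5/12$ is kept with probability at most $\exp(-\lambda/72)$. On a pair with $e(x,y)<5/12$, an independent key errs with probability at most $\exp(-\lambda/72)$. So $I_D$ has error at most $\exp(-\lambda/72)$.

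The set $\cI=\{I_D:D\in\cD_\lambda\}$ consists of sources of a fixed polynomial size, so it is finite. A record of $I_D$ can be computed from a block of $\poly(\lambda)$ samples from $D$, without knowing $D$.

Set $t=\lambda$. Apply Lemma~\ref{lem:embed} with a polynomial $p$ that bounds the size of $\Cross(\mathbf I)$ for all arrays over $\cI$. This fixes $c$, and turns the assumed learner for $\ST[p_0]$ into an algorithm $L'$. We use $B=1$ and omit the tag.

\medskip\noindent\emph{Step 2: a game.}
An \emph{embedding} $\omega$ consists of a position $\pi$, a source from $\cI$ for every other position, a sign $\sigma$, and a key--body pair $T[\cdot]$ in the format of $\Cross$ with a hole in place of $x_\pi$. It defines an algorithm $A_\omega$ that takes $n$ records of an unknown source. The algorithm completes each one to a record of $\Cross$, by placing it at $\pi$ and sampling everything else. It then runs $L'$ to get $h$, and outputs
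\[
g(x)=\sigma\,h(T[x]).
\]
Every $A_\omega$ is $(\eps,\delta)$-differentially private, and all of them have circuits of one fixed polynomial size.

Consider the following finite zero-sum game. One player picks $\omega$. The other picks a pair $(I,W)$, where $I\in\cI$ and $W$ is a set of labeled bodies with $I(W)\ge\alpha$. Here $I(W)$ is the probability that a record has $(x,y)\in W$. The payoff is $\E[y\,g(x)]$, where $g$ is the output of $A_\omega$ on $n$ records of $I$, and $(x,y)$ is drawn independently from $I$ conditioned on $W$. We claim that the value of the game is at least $\gamma=1/(20\lambda)$.

Let $\mu$ be any distribution on pairs. Draw $(I_\pi,W_\pi)\sim\mu$ independently for every position. Let $h$ be the output of $L'$ on $n$ records of $\Cross(\mathbf I)$. Draw an independent test record and a uniform $j\in[\lambda]$, and put
\[
X=h(T_j)\,\psi_j\prod_{k=1}^ty_{j,u_j,k}.
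\]
Lemmas~\ref{lem:embed} and~\ref{lem:cross} give $\E[X]\ge1/(10\lambda)$.

For each position $\pi$ at which the test record has $(x_\pi,y_\pi)\in W_\pi$, \emph{mark} $\pi$ independently with probability $\alpha/I_\pi(W_\pi)$. Whatever the pairs are, the positions are marked independently with probability exactly $\alpha$. Given that $\pi$ is marked, $(I_\pi,W_\pi)$ therefore still has law $\mu$, and $(x_\pi,y_\pi)$ has the law of $I_\pi$ conditioned on $W_\pi$.

Let $\mathcal E$ be the event that some position $(j,u_j,k)$ with $k\in[t]$ is marked. It fails with probability $(1-\alpha)^\lambda\le\gamma$. Thus $\E[X\mathbf 1_{\mathcal E}]\ge\gamma$, and so $\E[X\mid\mathcal E]\ge\gamma$. On $\mathcal E$, let $\pi$ be the first such position. Condition on $\pi$, $j$, $u$, $b$, the signs $\psi$, and the pairs and test records at all other positions. For some outcome of this conditioning, the expectation of $X$ is at least $\gamma$.

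By the second claim of Lemma~\ref{lem:cross}, this outcome fixes $T_j$ apart from $x_\pi$. Let $\sigma$ be the product of $\psi_j$ and the $t-1$ fixed labels that appear in $X$. We obtain an embedding $\omega$ for which $X=y_\pi g(x_\pi)$. The training records are independent of the test record given the sources, so the conditional expectation of $X$ is the payoff of $\omega$ against $\mu$. This proves the claim.

\medskip\noindent\emph{Step 3: the private learner.}
By the minimax theorem, some distribution $\Omega$ over embeddings has payoff at least $\gamma$ against every $(I,W)$. Define $\phi_I(x,y)=\E[y\,g(x)]$, where $\omega\sim\Omega$ and $g$ is the output of $A_\omega$ on records of $I$. The set
\[
W_I=\{(x,y):\phi_I(x,y)<\gamma\}
\]
has $I(W_I)<\alpha$. Otherwise $(I,W_I)$ would be a strategy that holds the payoff below $\gamma$.

There are at most $2^{q}$ triples $(I,x,y)$, for some $q=\poly(\lambda)$. Draw $R=\lceil8(q+\lambda)/\gamma^2\rceil$ embeddings from $\Omega$. For a fixed triple, the probability that replacing $\Omega$ by the uniform distribution on this list lowers $\phi_I(x,y)$ by more than $\gamma/2$ is at most $\exp(-R\gamma^2/8)<2^{-q}$. So there is a list $\omega_1,\dots,\omega_R$ for which this happens at no triple. We hardwire it.

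The learner for $\cD$ computes $Rn$ records of $I_D$ from disjoint blocks of its sample. It runs $A_{\omega_1},\dots,A_{\omega_R}$ on disjoint groups of $n$ records, and outputs the majority vote of their hypotheses. It is efficient and $(\eps,\delta)$-differentially private.

For $(x,y)\notin W_{I_D}$, the votes are independent and their average has correlation at least $\gamma/2$ with $y$ in expectation. So the majority errs with probability at most $\exp(-R\gamma^2/8)\le e^{-\lambda}$. Accounting for the replacement in Step 1, the expected error on $D$ is at most $3\alpha+\alpha+e^{-\lambda}\le1/20$. By Markov's inequality, the learner is $(1/4,1/4)$-accurate.
\end{proof}

\subsection{Hardness for Large \texorpdfstring{$\delta$}{delta}}

Here we use the tags. A learner must succeed on many tags, while each tag receives only a small share of the sample.

\begin{proof}[Proof of Theorem~\ref{thm:largedelta}]
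Set $t=1$, and let $B$ be the least power of two that is at least $\lambda^5$. Apply Lemma~\ref{lem:embed} with a polynomial that bounds both $B$ and the size of $\Cross$ on sources of the size in Definition~\ref{def:traceable}. This fixes $c$. Let $\kappa=1/c$.

Suppose a learner as in the theorem exists. Then $L'$ is $(\eps,\delta)$-differentially private with $\eps=O(\log\lambda)$ and $\delta=\lambda/n$. Put $m=\lfloor\lambda^2n/B\rfloor$, so that $m\delta\le\lambda^{-2}$, and take the corresponding distribution $\mu_\lambda$.

For each tag $\tau\in[B]$, draw an array $\mathbf I_\tau$ of independent sources from $\mu_\lambda$, and let $Z_\tau=\Cross(\mathbf I_\tau)$. By Markov's inequality, all these sources have negligible error except with negligible probability. So the output $h$ of $L'$ has expected advantage at least $1/11$ on a fresh tagged record.

Choose $\tau^*\in[B]$, $j\in[\lambda]$ and $a\in\{0,1\}$ uniformly. Let $I$ be the source at position $(j,a,1)$ of $\mathbf I_{\tau^*}$. Draw $T_j$ for $Z_{\tau^*}$ conditioned on $u_j=a$, leaving a hole for the body from $I$. Define $g(x)=\psi_j\,h(\tau^*,T_j[x])$. By Lemma~\ref{lem:cross}, a fresh record of $I$ satisfies
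\[
\E[y\,g(x)]\ge1/(11\lambda).
\]

The source $I$ has law $\mu_\lambda$ and is independent of all the other choices. So an algorithm $A$ can produce $g$ from records of an unknown $I\sim\mu_\lambda$, by sampling everything else itself. It needs one record of $I$ for each training example with tag $\tau^*$. By Markov's inequality, it needs more than $m$ records with probability at most $\lambda^{-2}$. In that case, which does not depend on the data, we let it output a uniformly random constant.

Then $A$ is an efficient $(\eps,\delta)$-differentially private algorithm on $m$ records. Definition~\ref{def:traceable} gives
\[
\frac1{11\lambda}-\lambda^{-2}\le m\delta+\lambda^{-2}\le2\lambda^{-2},
\]
which is false for large $\lambda$.
\end{proof}

\section{Constructing a Recovery Code}\label{sec:code}

We start from the concatenation of a Reed--Solomon code with a Hadamard code.

\begin{theorem}[\cite{GS00,STV01}]\label{thm:outer}
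For all $r$ and $\eta>0$ there is a map $s\mapsto w_s$ from $\{0,1\}^r$ to $\{\pm1\}^\ell$, with $r\le\ell\le\poly(r/\eta)$, for which the following take deterministic time $\poly(r/\eta)$: computing $w_s$ from $s$, and listing all $s$ with $\ip{b}{w_s}\ge\eta\ell$ for a given $b\in\{\pm1\}^\ell$.
\end{theorem}

In this section, let $\gamma=1/(200r)$ and $\eta=\gamma^2/4$. Take the code above and set $M=\ell^2$.

The seed $\rho$ is a polynomial of degree less than $M$ over $\mathbb F_{2^\ell}$. Regard $z\in\{0,1\}^r$ as a field element, and let $v_z\in\{\pm1\}^\ell$ be the value $\rho(z)$ written as a sign vector. For a uniform seed, the vectors $v_z$ are uniform and $M$-wise independent. With $\sgn(0)=+1$, define
\[
\Code(\rho,s,z)=\sgn\ip{w_s}{v_z}.
\]

Say that a nonzero $a\in\mathbb R^\ell$ \emph{detects} $s$ if $|\ip a{w_s}|\ge\gamma\|a\|\sqrt\ell$, where $\|\cdot\|$ is the Euclidean norm. We first show that finding such a vector is enough.

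\begin{lemma}\label{lem:round}
Given a rational vector $a$, one can compute in polynomial time a list that contains every $s$ detected by $a$.
\end{lemma}

\begin{proof}
For $\theta\ge0$, let $b^\theta$ have $j$-th coordinate $\sgn(a_j)$ if $|a_j|>\theta$, and $0$ otherwise. There are at most $\ell+1$ such vectors. For each of them and each of their negations, fill all the zeros with $+1$, and separately with $-1$. Decode the results by Theorem~\ref{thm:outer}, and output the union of the lists.

Suppose $a$ detects $s$. Scaling or negating $a$ does not change the output, so assume $\|a\|^2=\ell$ and $\ip a{w_s}\ge\gamma\ell$. We have $a=\int_0^\infty b^\theta\,d\theta$. Since $b^\theta$ has at most $\ell/\theta^2$ nonzero coordinates,
\[
\int_0^{2/\gamma}\ip{b^\theta}{w_s}\,d\theta\ \ge\ \gamma\ell-\int_{2/\gamma}^\infty\frac{\ell}{\theta^2}\,d\theta\ =\ \frac{\gamma\ell}2 .
\]
So $\ip{b^\theta}{w_s}\ge\gamma^2\ell/4=\eta\ell$ for some $\theta$. The vector $b^\theta$ is the average of its two fillings, so one of them satisfies the same inequality.
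\end{proof}

For a set $S$ of $M$ strings in $\{0,1\}^r$, define
\[
A_S=\mathrm{Id}-\frac1M\sum_{z\in S}v_zv_z^{\mathsf T}.
\]
This matrix is symmetric and has zero diagonal. The next lemma bounds its Frobenius norm independently of $\ell$. That is what lets us choose $\gamma$ before $\ell$.

\begin{lemma}\label{lem:regular}
With probability at least $1-2^{-r}$ over $\rho$, both of the following hold.
\begin{enumerate}
\item $|\ip{w_s}{v_z}|\le\sqrt{6r\ell}$ for all $s,z\in\{0,1\}^r$.
\item $\|A_S\|_F\le100r$ for all sets $S$ of size $M$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Hoeffding's inequality and a union bound, the first item fails with probability at most $4^r\cdot2e^{-3r}\le2\cdot5^{-r}$.

For the second, let $Q$ be symmetric with zero diagonal and $\|Q\|_F=1$. For uniform $v\in\{\pm1\}^\ell$, the quadratic polynomial $q(v)=v^{\mathsf T}Qv$ has $\E[q^2]=2$. Hypercontractivity~\cite[Theorem 9.21]{OD14} states that $\|q\|_k\le(k-1)\|q\|_2$ for polynomials of degree two and $k\ge2$. Hence $\E|q|^k\le(\sqrt2\,k)^k$ for all integers $k\ge1$. Using $k!\ge(k/e)^k$,
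\[
\E\, e^{|q(v)|/8}\le\sum_{k\ge0}\big(\sqrt2\,e/8\big)^k\le2.
\]
Now $\ip{A_S}Q=-\frac1M\sum_{z\in S}q(v_z)$, and the $M$ terms are independent. Markov's inequality gives
\[
\Pr[\ip{A_S}Q>50r]\le2^Me^{-50rM/8}.
\]
The symmetric matrices with zero diagonal form a space of dimension at most $M$. Its unit sphere has a $\frac12$-net of size at most $5^M$, and $\|A_S\|_F$ is at most twice the maximum of $\ip{A_S}Q$ over the net. There are at most $2^{rM}$ sets $S$. So the second item fails with probability at most $(10\cdot2^re^{-6.25r})^M\le25^{-r}$. Finally, $2\cdot5^{-r}+25^{-r}\le2^{-r}$.
\end{proof}

\begin{theorem}\label{thm:code}
Recovery codes exist.
\end{theorem}

\begin{proof}
Given labeled strings $(z,y_z)_{z\in S}$ with $|S|=M$, the algorithm $\Rec$ computes
\[
a_0=\frac1M\sum_{z\in S}y_zv_z
\]
and the rows $a_1,\dots,a_\ell$ of $A_S$. It applies Lemma~\ref{lem:round} to each of these vectors and outputs the union of the lists.

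Let $\rho$ satisfy both items of Lemma~\ref{lem:regular}, and let $y_z=\Code(\rho,s,z)$. It suffices to show that some $a_j$ detects $s$. Write $w=w_s$ and $V=\frac1M\sum_{z\in S}\ip w{v_z}^2$.

\medskip\noindent\textbf{Case 1: $V\ge\ell/2$.}
By the first item,
\[
\ip{a_0}w=\frac1M\sum_{z\in S}|\ip w{v_z}|\ge\frac V{\sqrt{6r\ell}}\ge\frac{\sqrt\ell}{2\sqrt{6r}} .
\]
By Cauchy--Schwarz and the second item,
\[
\|a_0\|^2=\frac1M\sum_{z\in S}y_z\ip{v_z}{a_0}\le\sqrt{a_0^{\mathsf T}(\mathrm{Id}-A_S)a_0}\le\sqrt{101r}\,\|a_0\|.
\]
So $\ip{a_0}w\ge\|a_0\|\sqrt\ell/(2\sqrt{606}\,r)\ge\gamma\|a_0\|\sqrt\ell$, and $a_0$ detects $s$.

\medskip\noindent\textbf{Case 2: $V<\ell/2$.}
Then $w^{\mathsf T}A_Sw=\ell-V>\ell/2$. If no row detected $s$, we would have
\[
w^{\mathsf T}A_Sw\le\sum_{j=1}^\ell|\ip{a_j}w|\le\gamma\sqrt\ell\sum_{j=1}^\ell\|a_j\|\le\gamma\ell\,\|A_S\|_F\le\ell/2,
\]
a contradiction.
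\end{proof}

\section{Sufficient and Necessary Assumptions}\label{sec:crypto}

We now give two constructions of traceable sources, examine the role of one-way functions, and state the main theorem.

\subsection{Order-Revealing Encryption}

An ORE scheme has polynomial-time algorithms that generate a secret key $\sk$ and public parameters, encrypt and decrypt with $\sk$, and compare two ciphertexts using only the public parameters. We use plaintexts of $\lambda+2$ bits. For any fixed plaintexts, decryption and comparison of honest encryptions must be correct except with negligible probability.

We require \emph{static security}~\cite{BZ16}. An efficient adversary chooses two strictly increasing sequences of plaintexts of equal length. Given the public parameters and encryptions of one sequence, it must have negligible advantage in telling which.

The next proof adapts the reidentification argument of~\cite{BZ16}, including its use of two challenge ciphertexts. That device is also used in~\cite{BCD24}.

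\begin{lemma}\label{lem:ore}
If ORE exists, then traceable sources exist.
\end{lemma}

\begin{proof}
Let $Q=2^\lambda$. To sample a source, generate $\sk$ and the public parameters. A record has a uniform label $y$. Its body encrypts a uniform integer from $[0,Q)$ if $y=-1$, and from $[2Q,3Q)$ if $y=+1$. Its key contains the public parameters and an encryption of a uniform integer from $[Q,2Q)$, and outputs $+1$ exactly when its input compares as larger. The size is a fixed polynomial and the expected error is negligible.

Consider $m$ records. Call their $2m$ plaintexts, together with $Q$ and $2Q$, the \emph{cuts}. Except with negligible probability, which we ignore, the cuts are at distance at least $\sqrt Q$ from each other and from $0$ and $3Q$. Removing them splits $[0,3Q)$ into $2m+3$ intervals. For a hypothesis $g$ and an interval $J$, let $g_J$ be the mean of $g$ on an encryption of a uniform element of $J$. The \emph{jump} at a cut is $|g_J-g_{J'}|$, where $J,J'$ are the two adjacent intervals.

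Let $\theta=\lambda^{-3}/(m+1)$. If all jumps are at most $\theta$, then all the $g_J$ lie within $2\lambda^{-3}$ of each other. In that case the advantage of $g$ is at most $\lambda^{-3}+\negl(\lambda)$.

Fix one cut, and suppose that $g$ is computed efficiently from the records other than the one containing that cut. We claim that the jump $\Delta$ at this cut has negligible $\E[\Delta^2]$.

An adversary draws all the labels and plaintexts itself, along with uniform signs $\sigma,\sigma'$. It draws $\xi$ uniformly from the interval to the left or right of the cut according to $\sigma$, and draws $\xi'$ in the same way according to $\sigma'$. It also draws an independent copy $(\zeta,\zeta')$ of this pair, using new signs. With overwhelming probability, $\xi\ne\xi'$ and $\zeta\ne\zeta'$. It submits the plaintexts of the available records together with either $\{\xi,\xi'\}$ or $\{\zeta,\zeta'\}$, in sorted order. The two extra plaintexts occupy the same two places in both sequences.

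The adversary assembles the records, computes $g$, and outputs $\sigma\sigma'$ times the product of the values of $g$ on the two extra ciphertexts. For the first sequence, the expected output is $\E[\Delta^2]/4$. For the second, $\sigma\sigma'$ is independent of the product, so the expected output is $0$. Both statements hold up to negligible terms, and static security gives the claim.

Now let $g$ be the output of a private algorithm as in Definition~\ref{def:traceable}. By the claim and Markov's inequality, the jumps at $Q$ and $2Q$ exceed $\theta$ with negligible probability. For $k\in[m]$, consider the event that a jump at one of the two cuts of record $k$ exceeds $\theta$. Once the scheme's keys and the plaintexts are fixed, this is a fixed set of outputs. If record $k$ is replaced by the all-zero record, the claim shows that the event has negligible probability. By differential privacy, its original probability is at most $e^\eps\negl(\lambda)+\delta$. A union bound shows that the expected advantage is at most $m\delta+\lambda^{-3}+\negl(\lambda)$.
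\end{proof}

\subsection{Traitor Tracing}

We use a secret-key form of traitor tracing~\cite{CFN94}. Given $1^\lambda$ and a number of users $U<2^\lambda$ in binary, the setup algorithm outputs a master key $\msk$. From $\msk$ one can derive a key $\sk_i$ for any $i\in[U]$, and encrypt a sign $y$. These algorithms and the deterministic decryption algorithm run in time $\poly(\lambda)$, independently of $U$. There is also an algorithm $\Trace(\msk,g,\gamma)$, not necessarily efficient, that outputs a set of users. For polynomially bounded $U$ and $1/\gamma$, we require the following.
\begin{itemize}
\item For all $i$ and $y$, $\Dec(\sk_i,\Enc(\msk,y))=y$ except with negligible probability.
\item Fix $S\subseteq[U]$. Let an efficient algorithm receive the keys of $S$ and polynomially many encryptions of known signs, and output a circuit $g$. Except with negligible probability, $\Trace$ outputs a subset of $S$, and this subset is nonempty if $g$ has advantage at least $\gamma$ on encryptions of a uniform sign.
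\end{itemize}
Traitor tracing with parameters independent of the number of users has been constructed from learning with errors~\cite{GKW18} and from pairings~\cite{Zha24}. Our proof uses only the definition above. The connection between tracing and differential privacy is due to Dwork et al.~\cite{DNRRV09}.

\begin{lemma}\label{lem:tt}
If traitor tracing exists, then traceable sources exist.
\end{lemma}

\begin{proof}
Given $m$, let $U$ be the least power of two that is at least $\lambda^3(m+1)^2$. A source is specified by $\msk$. Its records are $(\Dec(\sk_i,\cdot),\Enc(\msk,y),y)$ for uniform $i$ and $y$. The size is a fixed polynomial and the expected error is negligible.

The users $i_1,\dots,i_m$ of $m$ records are distinct except with probability $\lambda^{-3}$. Fix distinct values for them, and trace the output of the private algorithm with $\gamma=\lambda^{-3}$. If record $k$ is replaced by the all-zero record, then $i_k$ is accused with negligible probability. So on the real input it is accused with probability at most $e^\eps\negl(\lambda)+\delta$. Hence the advantage reaches $\gamma$ with probability at most $m\delta+\negl(\lambda)$. The expected advantage is at most $m\delta+2\lambda^{-3}+\negl(\lambda)$.
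\end{proof}

\subsection{The Role of One-Way Functions}

A cryptographic separation usually comes with an efficient generator of hard instances. We show that one-way functions then follow. The argument is in the spirit of the correlated sampler of Bun et al.~\cite{BGH23} and the passage from stability to privacy in~\cite{GKM21}. It uses three standard results.
\begin{itemize}
\item \emph{Distributional inversion}~\cite{IL89}. Suppose one-way functions do not exist. Let $\varphi$ be polynomial-time computable, let $R$ be a uniform string of length $\poly(\lambda)$, and let $\eta$ be inverse polynomial. Then for some efficient $\Inv$ and infinitely many $\lambda$, the pairs $(\varphi(R),R)$ and $(\varphi(R),\Inv(\varphi(R)))$ are within statistical distance $\eta$.
\item \emph{Stable histograms}~\cite{KKMN09,BNS16}. An efficient $(1,\negl)$-differentially private algorithm, given $\lambda^2$ strings, outputs a list that with probability $1-o(1)$ contains every string making up at least $1/8$ of its input.
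\item \emph{Private selection}~\cite{MT07,KLNRS11}. Given $\poly(\lambda)$ hypotheses and $\lambda$ fresh examples, an efficient $(1,\negl)$-differentially private algorithm selects, with probability $1-o(1)$, one whose error is within $1/8$ of the best.
\end{itemize}

\begin{proposition}\label{prop:owf}
Let $\cD$ be a samplable problem with a uniform polynomial-time learner of expected error at most $1/100$. Let $G(1^\lambda)$ be a uniform polynomial-time algorithm that outputs a sampler for a member of $\cD_\lambda$. Suppose that for every efficient $(1,\negl)$-differentially private learner and all large $\lambda$, the probability of error at most $1/4$ on $D\gets G(1^\lambda)$ is less than $3/4$. Then one-way functions exist.
\end{proposition}

\begin{proof}
Suppose they do not. Draw $D\gets G(1^\lambda)$, and let $H_1,H_2,\dots$ be the outputs of the non-private learner on independent samples. Let $q=\poly(\lambda)$ bound the size of the sampler, the length of a hypothesis, and the number of coins used to generate one. Take $q+1$ to be a power of two.

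Write $\pi_D(h)=\Pr[H_1=h\mid D]$. For $h$ in the support, let $a(h)=\lceil\log_2(1/\pi_D(h))\rceil+1$. Then $a(h)\in[q+1]$ and
\[
2\cdot2^{-a(h)}\le\pi_D(h)<4\cdot2^{-a(h)}.
\]
Put $\eta=1/(3200(q+1))$ and $t=\lceil2q/\eta^2\rceil$. Let $T=(H_1,\dots,H_t)$ and $H=H_{t+1}$. Let $V=(a,\Gamma,\Gamma H)$, where $a\in[q+1]$ and the linear map $\Gamma:\mathbb F_2^q\to\mathbb F_2^a$ are uniform.

The mutual informations $\mathrm I(D;H_{k+1}\mid H_1,\dots,H_k)$ are non-increasing in $k$ and sum to at most $q$. Since $V$ is computed from $H$ with independent coins,
\[
\mathrm I(D;H\mid T,V)\le \mathrm I(D;H\mid T)\le q/t.
\]
By Pinsker's inequality, resampling $H$ from its law given $(T,V)$ changes the law of $(D,T,V,H)$ by at most $\eta/2$. By distributional inversion, for infinitely many $\lambda$ an efficient algorithm $\Inv(T,V)$ performs this resampling with further error at most $\eta/2$. Fix such a $\lambda$.

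Call $(D,V)$ \emph{faithful} if the laws of $\Inv(T,V)$ and $H$ given $(D,V)$ are within distance $1/4$. Note that $T$ is independent of $V$ given $D$. A pair is unfaithful with probability at most $4\eta$. So with probability at least $0.99$ over $D$, it is unfaithful with conditional probability at most $1/(8(q+1))$. Fix such a $D$.

Call $V=(a,\Gamma,v)$ \emph{isolating} if some $h$ of error at most $1/8$ has $a(h)=a$, lies in $\Gamma^{-1}(v)$, and carries more than half of the $\pi_D$-mass of that set. The hypothesis $H$ has error at most $1/8$ with probability at least $3/4$. Given $H$ and $a=a(H)$, the other hypotheses in its fiber have expected mass at most $2^{-a}\le\pi_D(H)/2$. By Markov's inequality, $V$ is isolating with probability at least $\frac34\cdot\frac1{q+1}\cdot\frac12$. It is therefore both isolating and faithful with probability at least $1/(4(q+1))$.

The fiber of an isolating triple has mass less than $8\cdot2^{-a}$. So if we draw $v$ \emph{uniformly} from $\mathbb F_2^a$, without looking at any data, the triple is still isolating and faithful with probability at least $1/(32(q+1))$. For such a triple and a fresh $T$, $\Inv(T,V)$ outputs one particular hypothesis of error at most $1/8$ with probability at least $1/4$.

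The private learner draws $\lambda(q+1)$ triples in this way. For each, it runs $\Inv$ on $\lambda^2$ independent copies of $T$ and applies a stable histogram to the results. It then privately selects from the union of the lists. All these steps use disjoint data, so the learner is $(1,\negl)$-differentially private. For infinitely many $\lambda$, it achieves error at most $1/4$ with probability at least $0.99-o(1)$, a contradiction.
\end{proof}

Thus a problem as in Proposition~\ref{prop:owf} supplies everything that Theorem~\ref{thm:complete} needs. It separates online learning from private learning with no further assumption.

\subsection{The Main Theorem}

\begin{theorem}\label{thm:main}
The class $\ST$ can be evaluated in polynomial time, and it has a deterministic polynomial-time online learner with a polynomial mistake bound. Moreover:
\begin{enumerate}
\item If one-way functions exist, then the following are equivalent.
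\begin{enumerate}
\item Some learnable samplable problem is not privately learnable.
\item Some efficiently PAC learnable class is not privately learnable over samplable distributions.
\item Some efficiently online learnable class is not privately learnable over samplable distributions.
\item $\ST$ is not privately learnable over samplable distributions.
\end{enumerate}
\item Suppose that any one of the following exists: statically secure ORE, traitor tracing, or collusion-resistant secret-key functional encryption for polynomial-size circuits. Then for some $\kappa>0$, $\ST$ has no efficient $(1/4,1/4)$-accurate PAC learner that uses $n$ samples and is $(O(\log d),d^\kappa/n)$-differentially private.
\end{enumerate}
\end{theorem}

\begin{proof}
The unconditional statement follows from Theorems~\ref{thm:online} and~\ref{thm:code}.

In the first item, that statement gives (d)$\Rightarrow$(c). The conversion of online learners to PAC learners gives (c)$\Rightarrow$(b). For (b)$\Rightarrow$(a), take a problem $\cF[p]$ that is not privately learnable. Theorem~\ref{thm:complete} gives (a)$\Rightarrow$(d), because $\delta(\lambda^c)$ is negligible whenever $\delta$ is.

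For the second item, secret-key functional encryption for circuits implies its two-input version~\cite{BKS18}. Publishing the functional key for comparison gives ORE.

Both ORE and traitor tracing give secret-key encryption of messages much longer than the key. With ORE, encrypt the $j$-th message bit $b_j\in\{0,1\}$ as the plaintext $2j+b_j$. With traitor tracing, encrypt bit by bit; security follows from the case $S=\emptyset$ by a hybrid argument. Such encryption implies one-way functions~\cite{IL89}. By Lemmas~\ref{lem:ore} and~\ref{lem:tt}, traceable sources exist as well, and Theorem~\ref{thm:largedelta} applies.
\end{proof}

\section{Conclusion}

Our results leave the following questions open.
\begin{itemize}
\item Do one-way functions alone separate private learning from PAC learning? Over samplable distributions, Theorem~\ref{thm:main} reduces this to a question about the single class $\ST$.
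\item Does completeness extend to distributions that are not samplable? We use the sampler to give the set of authentic points a short description.
\item Can the reduction in Theorem~\ref{thm:complete} be made uniform? The minimax argument supplies its list of embeddings as advice.
\item Is there an explicit recovery code that needs no seed, and how small can $M$ be? We made no attempt to optimize the mistake bound.
\end{itemize}

\begin{thebibliography}{99}
\small

\bibitem{ABLMM22} N.~Alon, M.~Bun, R.~Livni, M.~Malliaris, and S.~Moran. Private and online learnability are equivalent. \emph{J. ACM}, 69(4), 2022.

\bibitem{BDT20} A.~Ben-Aroya, D.~Doron, and A.~Ta-Shma. Near-optimal erasure list-decodable codes. In \emph{CCC}, 2020.

\bibitem{BKLST25} G.~Blanc, C.~Koch, J.~Lange, C.~Strassle, and L.-Y.~Tan. Samplability makes learning easier. arXiv:2512.01276, 2025.

\bibitem{Blu94} A.~Blum. Separating distribution-free and mistake-bound learning models over the Boolean domain. \emph{SIAM J. Comput.}, 23(5), 1994.

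\bibitem{BFKL93} A.~Blum, M.~Furst, M.~Kearns, and R.~Lipton. Cryptographic primitives based on hard learning problems. In \emph{CRYPTO}, 1993.

\bibitem{BKS18} Z.~Brakerski, I.~Komargodski, and G.~Segev. Multi-input functional encryption in the private-key setting: Stronger security from weaker assumptions. \emph{J. Cryptology}, 31(2), 2018.

\bibitem{Bun20} M.~Bun. A computational separation between private learning and online learning. In \emph{NeurIPS}, 2020.

\bibitem{BCD24} M.~Bun, A.~Cohen, and R.~Desai. Private PAC learning may be harder than online learning. In \emph{ALT}, 2024. arXiv:2402.11119.

\bibitem{BGH23} M.~Bun, M.~Gaboardi, M.~Hopkins, R.~Impagliazzo, R.~Lei, T.~Pitassi, S.~Sivakumar, and J.~Sorrell. Stability is stable: Connections between replicability, privacy, and adaptive generalization. In \emph{STOC}, 2023.

\bibitem{BNS16} M.~Bun, K.~Nissim, and U.~Stemmer. Simultaneous private learning of multiple concepts. In \emph{ITCS}, 2016.

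\bibitem{BZ16} M.~Bun and M.~Zhandry. Order-revealing encryption and the hardness of private learning. In \emph{TCC 2016-A}, 2016. arXiv:1505.00388.

\bibitem{CFN94} B.~Chor, A.~Fiat, and M.~Naor. Tracing traitors. In \emph{CRYPTO}, 1994.

\bibitem{DGR99} S.~Decatur, O.~Goldreich, and D.~Ron. Computational sample complexity. \emph{SIAM J. Comput.}, 29(3), 1999.

\bibitem{DKMMN06} C.~Dwork, K.~Kenthapadi, F.~McSherry, I.~Mironov, and M.~Naor. Our data, ourselves: Privacy via distributed noise generation. In \emph{EUROCRYPT}, 2006.

\bibitem{DMNS06} C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith. Calibrating noise to sensitivity in private data analysis. In \emph{TCC}, 2006.

\bibitem{DNRRV09} C.~Dwork, M.~Naor, O.~Reingold, G.~Rothblum, and S.~Vadhan. On the complexity of differentially private data release: Efficient algorithms and hardness results. In \emph{STOC}, 2009.

\bibitem{FN93} A.~Fiat and M.~Naor. Broadcast encryption. In \emph{CRYPTO}, 1993.

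\bibitem{GGKM21} B.~Ghazi, N.~Golowich, R.~Kumar, and P.~Manurangsi. Sample-efficient proper PAC learning with approximate differential privacy. In \emph{STOC}, 2021.

\bibitem{GKM21} B.~Ghazi, R.~Kumar, and P.~Manurangsi. User-level differentially private learning via correlated sampling. In \emph{NeurIPS}, 2021.

\bibitem{GGM86} O.~Goldreich, S.~Goldwasser, and S.~Micali. How to construct random functions. \emph{J. ACM}, 33(4), 1986.

\bibitem{GKW18} R.~Goyal, V.~Koppula, and B.~Waters. Collusion resistant traitor tracing from learning with errors. In \emph{STOC}, 2018.

\bibitem{Gur03} V.~Guruswami. List decoding from erasures: Bounds and code constructions. \emph{IEEE Trans. Inf. Theory}, 49(11), 2003.

\bibitem{GS00} V.~Guruswami and M.~Sudan. List decoding algorithms for certain concatenated codes. In \emph{STOC}, 2000.

\bibitem{HILL99} J.~H{\aa}stad, R.~Impagliazzo, L.~Levin, and M.~Luby. A pseudorandom generator from any one-way function. \emph{SIAM J. Comput.}, 28(4), 1999.

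\bibitem{Imp95} R.~Impagliazzo. Hard-core distributions for somewhat hard problems. In \emph{FOCS}, 1995.

\bibitem{IL89} R.~Impagliazzo and M.~Luby. One-way functions are essential for complexity based cryptography. In \emph{FOCS}, 1989.

\bibitem{KLNRS11} S.~Kasiviswanathan, H.~Lee, K.~Nissim, S.~Raskhodnikova, and A.~Smith. What can we learn privately? \emph{SIAM J. Comput.}, 40(3), 2011.

\bibitem{KKMN09} A.~Korolova, K.~Kenthapadi, N.~Mishra, and A.~Ntoulas. Releasing search queries and clicks privately. In \emph{WWW}, 2009.

\bibitem{Lit87} N.~Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. \emph{Machine Learning}, 2(4), 1988.

\bibitem{Lit89} N.~Littlestone. From on-line to batch learning. In \emph{COLT}, 1989.

\bibitem{MT07} F.~McSherry and K.~Talwar. Mechanism design via differential privacy. In \emph{FOCS}, 2007.

\bibitem{MSY26} S.~Moran, A.~Shlimovich, and C.~Yan. Separating online and private learnability using random graphs. arXiv:2612.36889, 2026.

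\bibitem{MY26} S.~Moran and C.~Yan. Nearly linear private learning of Littlestone classes. arXiv:2610.23160, 2026.

\bibitem{OD14} R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.

\bibitem{PV13} Y.~Plan and R.~Vershynin. Robust 1-bit compressed sensing and sparse logistic regression: A convex programming approach. \emph{IEEE Trans. Inf. Theory}, 59(1), 2013.

\bibitem{STV01} M.~Sudan, L.~Trevisan, and S.~Vadhan. Pseudorandom generators without the XOR lemma. \emph{J. Comput. Syst. Sci.}, 62(2), 2001.

\bibitem{Val84} L.~Valiant. A theory of the learnable. \emph{Commun. ACM}, 27(11), 1984.

\bibitem{Zha24} M.~Zhandry. Optimal traitor tracing from pairings. Cryptology ePrint Archive, Paper 2024/867, 2024.

\end{thebibliography}

\end{document}
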